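# The Price of Error Control for Variable Selection in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state variable can matter to a Markov decision process (MDP) through many indirect effects, none of which is large enough to detect. Existing guarantees for selecting the minimal sufficient state of a linear MDP require a path of strong coefficients from each relevant variable to the reward. We determine, up to logarithmic factors, how far this requirement can be relaxed. We measure the signal by the cut strength $\Lambda$, the least sum of squared coefficients whose removal disconnects a relevant variable from the reward. Given $n$ transitions, $d_0$ relevant variables and at most $d_*$ parents per variable, the threshold for exact recovery is $n\Lambda\approx d_0$. For procedures that must also control the false discovery rate (FDR), it is $n\Lambda\approx d_0\min(d_*,\sqrt{d_0})$. Between the two thresholds, the minimal sufficient state can be recovered exactly, yet no FDR-controlling procedure has worst-case power above its FDR level, asymptotically. A polynomial-time algorithm attains the second threshold.

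*Keywords:* Reinforcement learning, Variable selection, Minimax lower bound, False discovery rate, Information percolation

## 1 Introduction

Discarding irrelevant state variables makes a policy easier to learn and to interpret. Ma et al. (2023) formalized the target of this task as the *minimal sufficient state* and proposed the SEEK algorithm to estimate it. In a linear system, the target consists of the ancestors of the reward in the graph of nonzero coefficients.

Their theory has two parts. Theorem 2 of that paper bounds the probability of a false selection, with no assumption on signal strength. Theorem 4 bounds the probability of an omission, provided each relevant variable has a path to the reward with coefficients well above $\sqrt{d_*\log(dn)/n}$. One such path is enough, which they call the blessings of multiple paths. This leaves open whether many undetectable paths can replace a strong one, and whether the first guarantee limits the second.

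We answer both questions. Our contributions are as follows: (i) we introduce the *cut strength* $\Lambda$, which adds up the evidence from all paths; (ii) we construct MDPs with $n\Lambda$ nearly of order $d_0^{3/2}$ on which every FDR-controlling procedure has trivial power; (iii) we match this lower bound with a polynomial-time algorithm; and (iv) we show that exact recovery alone has the smaller threshold $d_0$. Table 1 summarizes the results.

**Table 1.** Thresholds for $n\Lambda$, up to constants, when $n\gtrsim d_0^2\ell^2$ and $\ell\asymp\log(dn)$.

| Goal | Impossible below | Possible above |
|---|---|---|
| Power with FDR or type-I error control | $d_0\min(d_*,\sqrt{d_0})/\log^{3/2}d_0$ | $d_0\min(d_*,\sqrt{d_0})\,\ell$ |
| Exact recovery | $d_0$ | $d_0\,\ell^{3/2}$ |

The polynomial gap comes from the sequential structure. In a contextual bandit, thresholding each coefficient achieves both goals once $n\Lambda\gtrsim\ell$.

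### 1.1 Related Work

Efroni et al. (2022) remove irrelevant coordinates of a linear control system by thresholding entrywise estimates. Neykov, Lu and Liu (2019) obtain minimax tests of connectivity and other graph properties under a lower bound on individual edge strengths. In both works, each useful edge is detected separately. Arias-Castro et al. (2008) do accumulate weak evidence along a path, but against a null of pure noise. Our null permits arbitrary signal away from one unknown cut.

Uniformly valid inference is known to be harder than estimation in other settings (Nickl and van de Geer, 2013). Closest to ours, Zhang, Yau and Wu (2026) show a diverging gap between detecting and honestly confirming a homological property of a noisy directed network, at fixed separation. To our knowledge, neither threshold in Table 1 was previously known.

We borrow three techniques. The lower bound uses information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020). The algorithms use test martingales (see Ramdas et al., 2023). Lemma 4 is a form of the counting argument of Karger (1993), extended to linear codes by Khanna, Putterman and Sudan (2024) and to set systems, through chain length, by Brakensiek, Guruswami and Putterman (2026). We prove the versions we need.

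### 1.2 Organization of the Paper

Section 2 sets up the model. Section 3 defines the cut strength and describes the main example. Section 4 gives two algorithms, and Section 5 states the bounds. All proofs are in the Supplementary Materials.

## 2 Preliminaries: Linear Systems, Error Rates and Sampling

We observe $N$ independent stationary trajectories of $T$ transitions each, with states in $\mathbb R^d$ and $m$ actions. As in Section 5.2 of Ma et al. (2023),
$$\mathbf Y_t:=(\mathbf S_{t+1}^\top,R_t)^\top=(B^{(A_t)})^\top\mathbf S_t+\varepsilon_t .$$
Given the history, $\varepsilon_t$ has mean zero and a law that depends only on $A_t$.

Node $d+1$ represents the reward. An *edge* is a triple $e=(j,i,a)$ with tail $j\in[d]$, head $i\in[d+1]$ and coefficient $B_e=B^{(a)}_{j,i}$. It is *active* if $B_e\ne0$, and then $j$ is a *parent* of $i$. Write $[U,V]$ for the set of all edges from $U$ to $V$. For an edge set $E$, put $\langle M,M'\rangle_E=\sum_{e\in E}M_eM'_e$ and $\|M\|_E^2=\langle M,M\rangle_E$. Without a subscript, the sum runs over all entries.

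The minimal sufficient state is indexed by the set $G\subseteq[d]$ of nodes with an active path to the reward. The other variables are *null*. Let $\bar G=G\cup\{d+1\}$, and note that no active edge enters $\bar G$ from outside. Throughout, $|G|\le d_0\le d$ and every node has at most $d_*$ parents. The FDR and true positive rate of a selection $\widehat G$ are
$$\mathrm{FDR}=\mathbb E\frac{|\widehat G\setminus G|}{\max(1,|\widehat G|)},\qquad \mathrm{TPR}=\mathbb E\frac{|\widehat G\cap G|}{|G|}.$$

Our lower bounds allow any use of the trajectories. Our algorithms use $3n$ independent *rounds*, where a round consists of $m$ independent stationary transitions, one conditional on each action.

Rounds are obtained by the thinning step of Ma et al. (2023). Suppose the process is exponentially $\beta$-mixing and the action probabilities are bounded away from zero. By Berbee (1987), $r$ transitions separated by gaps of length $K$ can be coupled to independent copies, except with probability $r\beta(K)$. Taking $K\asymp\log(NT)$ gives $n\asymp NT/\log(NT)$, at an extra error probability of $O(1/NT)$.

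## 3 Minimal Sufficient State and Cut Strength

**Definition 1 (Cut strength).** A *cut* is an edge set $[U,\bar G\setminus U]$ with $\emptyset\ne U\subseteq G$. The cut strength $\Lambda$ is the minimum of $\|B\|_E^2$ over all cuts $E$.

Equivalently, $\Lambda$ is the squared distance from $B$ to the nearest coefficient array under which some variable in $G$ is null. By the max-flow min-cut theorem, each relevant variable can send flow $\Lambda$ to the reward through capacities $B_e^2$.

**A Gaussian class.** Let $\mathfrak G$ consist of the systems with two actions chosen by a fair coin, such that
$$\|B^{(0)}\|_{\rm op}\le\tfrac12,\qquad \|B^{(1)}\|\le\tfrac12,\qquad \varepsilon_t\mid A_t=a\ \sim\ \mathcal N\big(0,\,I-(B^{(a)})^\top B^{(a)}\big).$$
All of them have stationary state law $\mathcal N(0,I_d)$. Exact Model-X knockoffs are therefore available, and unlabeled state-action pairs carry no information. These systems are also exponentially $\beta$-mixing with universal constants (Section A.1).

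**An example.** Place $L\approx\log d_0$ layers of $w$ variables between a large group of variables and the reward. Give each variable in these layers a hidden sign. Join variables of equal sign in consecutive layers with probability $p$, using coefficients of order $n^{-1/2}$. This creates two interleaved routes.

The large group feeds the positive route, and one of the two routes feeds the reward. If the positive route does, the group is relevant and its cuts have strength of order $pw^2/n$. Otherwise, the whole group is null.

Each pair of variables leaks information of order $p^2$ about its signs. When $wp^2$ is a small constant, this information dies out from layer to layer. The two cases are then indistinguishable, although $pw^2\asymp w^{3/2}$.

## 4 Pooled Growth and Chain Elimination

Both algorithms use the second moments $\Sigma_a=\mathbb E(\mathbf S\mathbf S^\top\mid A=a)$, which we take as known in the Model-X spirit. The *score* $\xi$ of a round has blocks $\xi^{(a)}=\Sigma_a^{-1}\mathbf S\mathbf Y^\top$, each computed from the transition with action $a$. Thus $\mathbb E\xi=B$. Let $\zeta=\xi/\sigma$, with $\sigma$ from Condition 1 below, and set
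$$k=d_0,\qquad \bar k=k+1,\qquad \ell=\log\{m(d+2)n\},\qquad \tau=2\sqrt\ell .$$

Split the rounds into three batches of size $n$. Let $X$ and $X'$ be $n^{-1/2}\sum\zeta$ over the first and third batches. Let $\zeta_1,\dots,\zeta_n$ come from the second. An edge is *visible* if $|X_e|>\tau$.

The first algorithm grows a set backward from the reward, as SEEK does. It differs by pooling the evidence for a variable across all responses selected so far.

**Algorithm 1 (Pooled growth).** Start with $H=\{d+1\}$ and all $Z_j=0$. Let $b=\tau\sqrt{2mk\ell}$. For $t=1,\dots,n$:

1. Add to $H$ every node with a path of visible edges to $H$. Stop if $|H|>k$.
2. For each $j\notin H$, add $n^{-1/2}\langle X,\zeta_t\rangle_{[\{j\},H]}$ to $Z_j$. Then add to $H$ every $j$ with $Z_j>b$.

Output $H\setminus\{d+1\}$.

The second algorithm compares candidates for $\bar G$. A *candidate* is a set $F\ni d+1$ of at most $\bar k$ nodes that no visible edge enters from outside.

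For a sequence $F_1,\dots,F_r$, write $W_j=F_1\cup\dots\cup F_j$ and $W_0=\emptyset$. The sequence is a *chain* if $F_j\not\subseteq W_{j-1}$ for all $j$. A chain is *$u$-tight* if $r\ge2$ and $|W_r|\le r\bar k/u$. Given a chain, define
$$P_i=[F_i\setminus W_{i-1},\ F_i\cap W_{i-1}].$$
Charge each edge of $P_i$ to the last $j<i$ for which $F_j$ contains its head. Let $Q_j$ be the set of edges charged to $j$.

If $F_j=\bar G$, then $Q_j$ has no active edge, and $P_j$ is a cut when $j\ge2$. The members of a chain thus make opposite predictions about the same edges, and can bet against one another.

**Algorithm 2 (Chain elimination).** The input is a signal level $\lambda$. Let $v=2m\bar k^2\tau^2$ and $J=\lceil\log_2\bar k\rceil$. Start with the list of all candidates.

**Step 1: List reduction.** Run one stage for each $u=2^{J-1},\dots,2,1$, using $n'=\lfloor n/J\rfloor$ fresh rounds of the second batch. In a stage, set
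$$\eta=\frac{u\lambda}{100v\sqrt n},\qquad\kappa=\frac{\eta\lambda}{2\sqrt n},$$
and give each listed candidate weight 1. In each round $t$, do the following.

- While some $u$-tight chain has unallocated weight on all its members, allocate the same amount from each member to that chain, as much as possible.
- Copy every candidate with leftover weight to the list for the next stage, and discard the leftover weight.
- In each chain, multiply the share of $F_j$ by $\exp(g_j)$, where
$$g_j=\langle M_j,\zeta_t\rangle+\tfrac12\|M_j\|^2-\kappa\,\mathbb I(j\ge2),\qquad (M_j)_e=\eta X_e\{\mathbb I(e\in P_j)-\mathbb I(e\in Q_j)\}.$$
The new weight of a candidate is the sum of its shares.

**Step 2: Final comparison.** Consider every ordered pair $(F,F')$ on the last list with $F'\not\subseteq F$. Strike out $F$ if $\langle X,X'\rangle_{[F'\setminus F,\,F'\cap F]}>\lambda/4$, and strike out $F'$ otherwise. Output the surviving candidate without $d+1$, or $\emptyset$ if none survives.

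## 5 Theoretical Results

### 5.1 FDR and Type-I Error

Our main lower bound applies to every procedure, randomized or not.

**Theorem 1 (Power under FDR control).** For each $\epsilon\in(0,1)$ there are $c,k_0>0$ with the following property. If $d\ge d_0\ge k_0$, $d_*\ge2$ and $NT\ge d_0^2$, every selection procedure satisfies
$$\inf\left\{\mathrm{TPR}:\ \mathcal M\in\mathfrak G,\ |G|=d_0,\ \Lambda\ge \frac{c\,d_0\min(d_*,\sqrt{d_0})}{NT\log^{3/2}d_0}\right\}\ \le\ \sup_{\mathcal M\in\mathfrak G}\mathrm{FDR}+\epsilon .$$

Selecting everything with probability $q$, and nothing otherwise, gives $\mathrm{FDR}\le q=\mathrm{TPR}$. Theorem 1 says that the data allow essentially no improvement on this rule. The FDR is at most the probability of a false selection, so the theorem also applies under type-I error control.

The matching upper bound uses two conditions. Below, $C$ and $C'$ are sufficiently large constants that depend only on $m$.

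**Condition 1 (Concentration).** The matrices $\Sigma_a$ are invertible. For a known $\sigma$, $\mathbb E\exp\langle M,\xi-B\rangle\le\exp(\sigma^2\|M\|^2/2)$ whenever $\|M\|\le1/\sigma$.

This holds with constant $\sigma$ when $(\mathbf S,\mathbf Y)$ given $A$ is centered Gaussian with covariance eigenvalues bounded above and below. On $\mathfrak G$, it holds with $\sigma=6$.

**Condition 2 (Signal strength at level $\lambda$).** Every cut $E$ either satisfies $\|B\|_E^2\ge\sigma^2\lambda/n$ or contains an edge with $|B_e|>4\sigma\sqrt{\ell/n}$.

Condition 2 holds if $\Lambda\ge\sigma^2\lambda/n$. It also holds for every $\lambda$ if each relevant variable has a path of strong signals in the sense of Ma et al. (2023).

**Theorem 2 (Type-I and type-II errors).** Suppose Condition 1 holds and $n\ge Cd_0\ell$. Then Algorithm 1 selects a null variable with probability at most $3/n$. If Condition 2 also holds with $\lambda=Cd_0\min(d_*,\sqrt{d_0})\,\ell$, it outputs $G$ with probability at least $1-5/n$.

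For example, a cut with order $d_0^2$ active edges can be crossed when its coefficients are of order $d_0^{-1/4}\sqrt{\ell/n}$. When $d_0\gg\ell^2$, these are far below their own standard errors.

### 5.2 Exact Recovery

We now require correctness only on systems that satisfy the signal condition.

**Theorem 3 (Exact recovery).** Suppose Conditions 1 and 2 hold with $\lambda=Cd_0\ell^{3/2}$, and $n\ge C'd_0^2\ell^2$. Then Algorithm 2, run with this $\lambda$, outputs $G$ with probability at least $1-4/n$.

**Theorem 4 (Lower bound for exact recovery).** In the setting of Theorem 1, every procedure satisfies
$$\sup\big\{\mathbb P(\widehat G\ne G):\ \mathcal M\in\mathfrak G,\ \Lambda\ge c\,d_0/(NT)\big\}\ge\tfrac12-\epsilon .$$

Theorems 1 and 3, with the thinning in Section 2, give the separation.

**Corollary 1.** Let $d_0\to\infty$ and $d_*\ge\sqrt{d_0}$. Let $d$ and $NT$ be polynomial in $d_0$, with $NT\ge d_0^{2+\delta}$ for a fixed $\delta>0$. Fix $\gamma\in(1,3/2)$, and consider the systems in $\mathfrak G$ with $|G|=d_0$ and $\Lambda\ge d_0^\gamma/(NT)$.

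(i) Algorithm 2 recovers $G$ with probability tending to one, uniformly over these systems.

(ii) Every procedure with $\mathrm{FDR}\le q$ on $\mathfrak G$ has $\mathrm{TPR}\le q+o(1)$ on at least one of them.

The example of Section 3 explains why both statements hold. When the large group is null, the variables on the negative route are relevant but only weakly attached to the reward. An estimator that assumes large $\Lambda$ may disregard that case. A procedure that controls its errors may not.

# Supplementary Materials

## A Proofs

### A.1 Properties of the Gaussian Class

**Mixing.** Given the actions, $(\mathbf S_0,\mathbf S_t)$ is Gaussian with standard margins. Its cross-covariance $\Phi$ is a product of $t$ submatrices of the $B^{(a)}$. Unless all $t$ actions are 0, $\|\Phi\|\le2^{-t}$. The Kullback–Leibler (KL) divergence from independence is then $-\frac12\log\det(I-\Phi^\top\Phi)\le\|\Phi\|^2$. Pinsker's inequality gives $\beta(t)\le2^{1-t}$ for the state chain. Including actions and rewards shifts the lag by one.

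**Condition 1.** The covariance of $(\mathbf S,\mathbf Y)$ given $A$ is at most $2I$. Hence $\langle M,\xi\rangle$ is a quadratic form in a standard Gaussian vector, with eigenvalues satisfying $\sum\gamma_i^2\le2\|M\|^2$. If $\|M\|\le1/6$, all $|\gamma_i|\le1/4$, and
$$\log\mathbb E\exp\langle M,\xi-B\rangle=\sum_i\{-\gamma_i-\tfrac12\log(1-2\gamma_i)\}\le2\sum_i\gamma_i^2\le4\|M\|^2 .$$
The same computation covers other well-conditioned Gaussian laws.

### A.2 Proofs of Theorems 1 and 4

We first build a family of MDPs indexed by a matrix $\Theta$. We then reduce the trajectories to a noisy observation of $\Theta$, and finally choose priors on $\Theta$. Here $k=d_0$, and $o(1)$ refers to $k\to\infty$ with $\epsilon$ fixed.

#### A.2.1 The Construction

Let $D=(64/\epsilon)^2$ and $\nu=DNT$. Given $L\ge1$, let $w=\lfloor\epsilon k/(4L)\rfloor$. Choose disjoint layers $V_0,\dots,V_L\subseteq[k]$ of size $w$, and put $O=[k]\setminus(V_1\cup\dots\cup V_L)$. Then $V_0\subseteq O$ and $|O|\ge3k/4$.

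Under action 0, the following edges have coefficient $1/3$, and all others vanish:

- a directed cycle through all of $O$;
- a directed path through all of $V_L$ that ends at the reward;
- one edge from each node of $V_1\cup\dots\cup V_{L-1}$ into $O$, with distinct heads.

Each row of $B^{(0)}$ has at most one nonzero entry and each column at most two. Thus $\|B^{(0)}\|_{\rm op}\le\sqrt2/3$.

Under action 1, let $B^{(1)}=\Theta/\sqrt\nu$, padded with zeros. Here $\Theta\in[0,1]^{k\times k}$ is supported on $\bigcup_iV_{i-1}\times V_i$. Then $\|B^{(1)}\|\le k/\sqrt\nu\le1/2$. Take the noise and the behavior policy as in the definition of $\mathfrak G$. We use two facts.

**(F1)** If $\Theta$ has no active path from $V_0$ to $V_L$, then $G\subseteq V_1\cup\dots\cup V_L$, so $|G|\le\epsilon k/4$. Indeed, a path from $O$ to the reward must follow such a path after its last visit to $O$.

**(F2)** Otherwise $G=[k]$, and
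$$\Lambda\ge\min\Big\{\frac19,\ \frac1\nu\min_{U\supseteq V_0,\ U\cap V_L=\emptyset}\ \sum_{j\in U,\,i\notin U}\Theta_{ji}^2\Big\}.$$
Indeed, if no active action-0 edge leaves a nonempty $U\subseteq[k]$, then $U$ avoids $V_L$ and contains $O$.

#### A.2.2 Reduction to a Gaussian Matrix

Let $\mathbf Z$ be a $k\times k$ matrix of independent standard normals. For priors $\Pi_\pm$ on $\Theta$, let $\mathbb P_\pm$ be the marginal laws of the trajectories and $\mathbb Q_\pm$ those of $\Theta+\mathbf Z$. Write TV for total variation distance.

**Lemma 1.** If $\mathbb E\|\Theta^\top\Theta\|^2\le4k^2$ under both priors, then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)+\epsilon/8$.

*Proof.* For each transition, let $\mathbf x$ and $\mathbf y$ be the first $k$ coordinates of the current and next state. Read the trajectories in order, and let $\Omega$ be the sum of $\mathbf x\mathbf x^\top$ over the completed action-1 transitions. Stop before revealing the outcome of any transition that would violate $\Omega\preceq\nu I$.

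*Early stopping is rare.* Given the actions, the $NT$ current states are jointly Gaussian. Within a trajectory, the covariance block at lag $t$ has operator norm at most $2^{-t}$, so the joint covariance is at most $3I$. Add independent Gaussian noise to make it $3I$ and apply Jensen's inequality. This shows that the $NT\times k$ matrix with rows $\mathbf x^\top$ has expected operator norm at most $\sqrt3(\sqrt{NT}+\sqrt k)\le\sqrt{12NT}$. By Markov's inequality, we stop early with probability at most $\sqrt{12/D}$.

*The noise can be standardized.* Replace the action-1 noise by $\mathcal N(0,I)$, keeping the initial law. Let $\Gamma=\Theta^\top\Theta/\nu$. Its eigenvalues are at most $1/4$, so
$$\mathrm{KL}\{\mathcal N(0,I-\Gamma)\,\Vert\,\mathcal N(0,I)\}\le\|\Gamma\|^2/2 .$$
By the chain rule and Pinsker's inequality, the replacement changes the law of the stopped data by at most $\sqrt{NT}\|\Gamma\|/2$ in TV. Since $NT\ge k^2$, the prior mean of this bound is at most $1/D$.

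*The modified experiment is dominated by $\Theta+\mathbf Z$.* Append to the stopped data the observation $\Psi=(I-\Omega/\nu)^{1/2}\Theta+\mathbf Z$, with fresh noise. The likelihood ratio against $\Theta=0$ becomes
$$\exp\{\langle\Theta,\Xi\rangle-\|\Theta\|^2/2\},\qquad \Xi=\nu^{-1/2}\sum\mathbf x\mathbf y^\top+(I-\Omega/\nu)^{1/2}\Psi ,$$
where the sum runs over the completed action-1 transitions. Hence $\Xi$ is sufficient. The modified model is defined for every real matrix $\Theta$, and the ratio always integrates to one. So $\Xi$ is standard Gaussian when $\Theta=0$, and has the law of $\Theta+\mathbf Z$ in general. The two augmented mixtures are therefore at distance $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)$.

The total approximation error is $2(\sqrt{12/D}+1/D)\le8/\sqrt D=\epsilon/8$. ∎

#### A.2.3 Proof of Theorem 4

Take $L=1$, and let $\Pi_-$ be the point mass at $0$. Under $\Pi_+$, each node of $V_1$ independently picks one uniform parent in $V_0$. That entry of $\Theta$ equals $\vartheta=\epsilon/8$, and the rest vanish.

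Every node has at most two parents, and $\|\Theta^\top\Theta\|^2\le w^2$. Under $\Pi_-$, we have $G=V_1$ and $\Lambda=1/9$. Under $\Pi_+$, (F2) gives $G=[k]$ and $\Lambda\ge\min(1/9,w\vartheta^2/\nu)$. Both strengths are at least $ck/(NT)$. By independence of the columns,
$$\chi^2(\mathbb Q_+\Vert\mathbb Q_-)=\Big(1+\frac{\exp(\vartheta^2)-1}{w}\Big)^w-1\le4\vartheta^2 .$$
Thus $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le\epsilon/8$, and Lemma 1 gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\epsilon/4$. The two targets differ, so the two error probabilities sum to at least $1-\epsilon/4$. ∎

#### A.2.4 Two Hidden Routes

Suppose $d_*\ge12\log k+1$. Set
$$L=\lceil\log_2k\rceil,\qquad s=\min\{(d_*-1)/2,\ \sqrt w/4\},\qquad p=s/w .$$
For large $k$, we have $s\ge6\log k$.

For $x\in\{+,-\}$, define $\Pi_x$ as follows. Nodes of $V_0$ have sign $+$, nodes of $V_L$ have sign $x$, and nodes of the other layers have independent uniform signs. For $(j,i)$ in consecutive layers with equal signs, the entries $\Theta_{ji}$ are independent Bernoulli$(p)$. All other entries vanish. Under $\Pi_-$, (F1) always applies.

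*Degrees.* By Chernoff's bound, a column of $\Theta$ has more than $2s$ ones with probability at most $\exp(-s/3)\le k^{-2}$. So the system lies in $\mathfrak G$ with probability $1-o(1)$ under either prior.

*Moments.* A diagonal entry of $\Theta^\top\Theta$ is dominated by a Binomial$(w,p)$ variable, whose second moment is at most $2s^2$. An off-diagonal entry within a layer is dominated by a Binomial$(w,p^2)$ variable, whose second moment is at most $2s^2/w$. Entries across layers vanish. Hence $\mathbb E\|\Theta^\top\Theta\|^2\le4Lws^2\le4k^2$.

*Cut strength under $\Pi_+$.* With probability $1-o(1)$, every layer has at least $w/3$ positive nodes. Condition on such signs, and consider two sets of at least $w/6$ positive nodes in consecutive layers. By Chernoff's bound, $\Theta$ has at least $sw/72$ ones between them, except with probability $\exp(-sw/288)$. There are at most $L4^w$ such pairs and $s\to\infty$, so this holds for all pairs with probability $1-o(1)$.

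Given $U$ as in (F2), let $V_i$ be the first layer in which $U$ contains fewer than half of the positive nodes. Then $1\le i\le L$. The positive nodes of $U\cap V_{i-1}$ and of $V_i\setminus U$ form such a pair. Therefore
$$\Lambda\ge\min\Big\{\frac19,\frac{sw}{72\nu}\Big\}\ge\frac{c\,k\min(d_*,\sqrt k)}{NT\log^{3/2}k}.\tag{1}$$

**Lemma 2.** For these priors, $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le\sqrt{2/k}$.

*Proof.* We use the erasure comparison of Polyanskiy and Wu (2020). Let $x$ be uniform. Only entries between consecutive layers are informative. Each is the output of an independent channel whose input bit records whether two signs agree. The output densities are $f_0=\mathcal N(0,1)$ and $f_1=(1-p)f_0+p\,\mathcal N(1,1)$, so
$$\chi^2(f_1\Vert f_0)=\{\exp(1)-1\}p^2\le\rho:=2p^2 .$$

For $f_\alpha=(1-\alpha)f_0+\alpha f_1$, we claim that
$$\mathrm{KL}(f_\alpha\Vert f_{\alpha'})\le\rho\,\mathrm{KL}\{\mathrm{Bern}(\alpha)\Vert\mathrm{Bern}(\alpha')\}.\tag{2}$$
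Both sides and their first derivatives in $\alpha$ vanish at $\alpha=\alpha'$. Their second derivatives satisfy $\int(f_1-f_0)^2/f_\alpha\le\rho/(1-\alpha)\le\rho/\{\alpha(1-\alpha)\}$. This proves (2).

Apply (2) to one entry, conditionally on all other observations. The conditional mutual information between $x$ and that entry is at most $\rho$ times that between $x$ and its input bit. This is exactly the information obtained by revealing the bit with probability $\rho$ and erasing it otherwise. We may therefore replace the entries by such erasure observations, one at a time, without decreasing the information about $x$.

In the erasure model, view the revealed pairs as an undirected graph, which is independent of the signs. Suppose it does not connect $V_0$ to $V_L$. Flip $x$ and the signs of all nodes connected to $V_L$. This preserves both the prior and the observations, so $x$ is conditionally uniform.

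A connection requires a self-avoiding path of $L$ revealed pairs starting in $V_0$. Since $2w\rho=4s^2/w\le1/4$, its probability is at most $w(2w\rho)^L\le1/k$. Hence $I(x;\Theta+\mathbf Z)\le1/k$. Pinsker's inequality gives $I(x;\Theta+\mathbf Z)\ge\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)^2/2$, which completes the proof. ∎

#### A.2.5 Proof of Theorem 1

If $d_*\ge12\log k+1$, use the priors of Section A.2.4. Otherwise use those of Section A.2.3, for which the final bound in (1) also holds after reducing $c$. In both cases, for large $k$:

- $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\epsilon/4$;
- under $\Pi_+$, the system belongs to the class in the infimum with probability $1-o(1)$;
- under $\Pi_-$, $|G|\le\epsilon k/4$, and the system belongs to $\mathfrak G$ with probability $1-o(1)$.

Let $\phi=|\widehat G\cap[k]|/k$. Under $\Pi_-$, the false discovery proportion is at least $\phi-\epsilon/4$. This is trivial if $\phi\le\epsilon/4$. Otherwise the proportion is at least $1-\epsilon/(4\phi)\ge\phi-\epsilon/4$. Consequently,
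$$\inf\mathrm{TPR}\le\mathbb E_+\phi+o(1)\le\mathbb E_-\phi+\epsilon/4+o(1)\le\sup\mathrm{FDR}+\epsilon/2+o(1).$$
Taking $k_0$ large finishes the proof. ∎

### A.3 Proof of Theorem 2

Write $\mu=B/\sigma$ and $\theta=\sqrt n\,\mu$. Suppose the arrays $M_t$ are predictable with $\|M_t\|^2\le V$, and $0<z\le n/2$. Then
$$\mathbb P\Big(\max_{t\le n}\ n^{-1/2}\sum_{i\le t}\langle M_i,\zeta_i-\mu\rangle>\sqrt{2Vz}\Big)\le\exp(-z).\tag{3}$$
To see this, take $h=\sqrt{2z/(Vn)}$. By Condition 1, $\exp\{h\sum_{i\le t}\langle M_i,\zeta_i-\mu\rangle-th^2V/2\}$ is a supermartingale, and Ville's maximal inequality gives (3). The same bound holds for the other two batches.

**Lemma 3.** Suppose $n\ge4(k+\ell)$. With probability at least $1-2/n$, the first batch has the following properties.

(i) Visible edges are active. All other edges satisfy $|X_e|\le\tau$ and $|\theta_e|\le2\tau$.

(ii) If Condition 2 holds with $\lambda\ge8(k+\ell)$, every cut $E$ with no visible edge satisfies $\|\theta\|_E^2\ge\lambda$ and $\langle X,\theta\rangle_E\ge\lambda/2$.

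*Proof.* By (3) with $z=2\ell$ and a union bound, $\max_e|X_e-\theta_e|\le\tau$ except with probability $1/n$. This gives (i).

There are fewer than $2^k$ cuts. By (3) with $z=k+\ell$, except with probability $1/n$, all of them satisfy
$$\langle X,\theta\rangle_E\ge\|\theta\|_E^2-\|\theta\|_E\sqrt{2(k+\ell)} .$$
By (i), a cut with no visible edge must meet the first alternative in Condition 2. This gives (ii). ∎

Condition on a first batch with these properties. Let $H_t$ be the set used to update the $Z_j$ in round $t$. It is predictable, has at most $k$ elements, and is entered by no visible edge.

**Type-I error.** For a null $j$, let $M_t$ be the restriction of $X$ to $[\{j\},H_t]$ while the algorithm is running and $H_t\subseteq\bar G$. Let $M_t=0$ otherwise. Then $\langle M_t,\mu\rangle=0$ and $\|M_t\|^2\le mk\tau^2$.

By Lemma 3(i), the first null variable to be selected cannot enter through a visible path. Its statistic $Z_j$ must therefore exceed $b$. By (3), this happens for some null $j$ with probability at most $d\exp(-\ell)\le1/n$.

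**Type-II error when $d_*\le\sqrt k$.** A cut has at most $mkd_*$ active edges. If none were visible, we would have $\|\theta\|_E^2\le16mkd_*\ell<\lambda$, contrary to Lemma 3(ii). So every cut has a visible edge, and the first step already produces $\bar G$.

**Type-II error when $d_*>\sqrt k$.** Suppose the output is a proper subset of $G$. Then the algorithm runs for all $n$ rounds. Each $E_t=[G\setminus H_t,H_t]$ is a cut with at most $mk^2$ edges, none of them visible. Apply (3) to the restrictions of $X$ to $E_t$, set to zero once $H_t$ is no longer a proper subset of $\bar G$. With Lemma 3(ii), this gives, outside an event of probability $1/n$,
$$\sum_{j\in G}Z_j=n^{-1/2}\sum_{t\le n}\langle X,\zeta_t\rangle_{E_t}\ge\lambda/2-b\sqrt k .$$

Condition 1 also gives $\mathbb P(\langle M,\zeta-\mu\rangle>3\ell\|M\|)\le\exp(-2\ell)$ for any fixed $M$. Outside another event of probability $1/n$, every increment of every $Z_j$ with $j\in G$ is therefore at most
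$$2mk\tau^2/n+3\ell\tau\sqrt{mk/n}\le b .$$
A statistic is updated only while it is at most $b$, so each ends at most $2b$. Thus $\lambda/2\le3kb=6\sqrt{2m}\,k^{3/2}\ell$, which is false for large $C$. The failure probabilities sum to at most $5/n$. ∎

### A.4 Proof of Theorem 3

The proof has three parts. Part I shows that every large family contains a tight chain. Part II shows that each stage retains $\bar G$. Part III treats the final comparison. We again condition on a first batch as in Lemma 3, so that $\bar G$ is a candidate.

***Part I.***

**Lemma 4.** Let $1\le u\le d+1$ be an integer. Consider a family of nonempty subsets of $[d+1]$, each of size at most $\bar k$. If it has no $u$-tight chain, it has at most $(d+2)^{2u}$ members.

*Proof.* Assume the family is nonempty. Let $f(r)$ be the largest size of a subfamily whose chains have length at most $r$. Any two distinct members form a chain in some order, so $f(1)=1$.

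Take a subfamily $\mathcal H$ with union $W$ whose longest chain has length $r\ge2$. A longest chain covers $W$, since otherwise it could be extended. For $y\in W$, any chain of members avoiding $y$ can be extended by a member containing $y$. Hence at most $f(r-1)$ members avoid $y$. Summing over $y$,
$$\sum_{F\in\mathcal H}(|W|-|F|)\le|W|\,f(r-1).$$

At most one summand is zero, so $f(r)\le(d+2)f(r-1)$. If $r>u$, the absence of tight chains gives $|W|>r\bar k/u$. Every summand is then at least $|W|(1-u/r)$, so $f(r)\le f(r-1)\,r/(r-u)$. Chains have length at most $d+1$, and
$$f(d+1)\le(d+2)^{u-1}\binom{d+1}{u}\le(d+2)^{2u}.\qquad∎$$

Each allocation in Step 1 exhausts the weight of some candidate, so allocation terminates. The candidates with leftover weight contain no $u$-tight chain. By Lemma 4, stage $u$ outputs at most $n(d+2)^{2u}$ candidates. The initial list has at most $(d+1)^k$ members, and $k\le2u$ in the first stage. Hence the input of every stage has size at most $\exp(4u\ell)$.

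***Part II.*** Fix a stage whose input contains $\bar G$. Since $u\le k$ and $J\le2\ell$, choosing $C$ and then $C'$ large ensures
$$n'\kappa\ge32u\ell,\qquad u\kappa\le1/16,\qquad n\ge4v.\tag{4}$$

Consider a $u$-tight chain. The families $\{P_j\}$ and $\{Q_j\}$ partition the same edge set, so $\sum_jM_j=0$. Every edge of $Q_j$ enters the candidate $F_j$ from outside. Thus none of these edges is visible, and $P_j\cap Q_j=\emptyset$.

We have $|P_j|\le m\bar k^2$ and $\sum_j|P_j|\le m\bar k|W_r|\le m\bar k^2r/u$. Also $|Q_j|\le m\bar k^2$, because an edge of $Q_j$ with head $y$ has its tail in the next member of the chain that contains $y$. Since $\eta^2v=u\kappa/50$, it follows that
$$\|M_j\|^2\le\frac{u\kappa}{50}\le\frac14,\qquad \frac1r\sum_j\|M_j\|^2\le\frac{\kappa}{50},\qquad|\langle M_j,\mu\rangle|\le\|M_j\|\sqrt{\frac{4v}n}\le\|M_j\|.\tag{5}$$
The last bound uses $|\theta_e|\le2\tau$ on $P_j\cup Q_j$.

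*The total weight decreases.* Given the past, Condition 1 yields $\mathbb E\exp(g_j)\le\exp(z_j)$, where
$$z_j=\langle M_j,\mu\rangle+\|M_j\|^2-\kappa\,\mathbb I(j\ge2).$$
By (5), $z_j\le1$ and $z_j^2\le4.5\|M_j\|^2+2\kappa^2$. We use $\exp(z)\le1+z+z^2$ for $z\le1$, together with $\sum_jM_j=0$ and $r\ge2$, to get
$$\frac1r\sum_j\mathbb E\exp(g_j)\le1-\frac\kappa2+\frac{5.5\kappa}{50}+2\kappa^2\le1-\frac\kappa4 .$$
The shares within a chain are equal. So the expected total weight contracts by a factor of $1-\kappa/4$ in each round. By (4), it is at most $\exp(4u\ell-8u\ell)\le\exp(-4\ell)$ at the end of the stage.

*The true candidate keeps its weight.* If $F_j=\bar G$, then $\mu$ vanishes on $Q_j$. If also $j\ge2$, then $P_j$ is a cut with no visible edge, so $\langle M_j,\mu\rangle\ge\kappa$ by Lemma 3(ii). For $j=1$, $P_j$ is empty. In either case,
$$\mathbb E\exp(-g_j)\le\exp\{-\langle M_j,\mu\rangle+\kappa\,\mathbb I(j\ge2)\}\le1 .$$

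Let $\pi_t$ be the weight of $\bar G$ after $t$ rounds of the stage. Let $I_t$ indicate that $\bar G$ has not been copied to the next list in those rounds, and read $I_t/\pi_t$ as zero when $I_t=0$. The indicator $I_t$ is determined before $\zeta_t$ is used.

When $I_t=1$, all the weight of $\bar G$ is allocated, so $\pi_t/\pi_{t-1}$ is a convex combination of the factors $\exp(g_j)$ just considered. Convexity of $1/z$ gives
$$\mathbb E(I_t/\pi_t)\le\mathbb E(I_{t-1}/\pi_{t-1})\le\dots\le1 .$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(I_{n'}=1)^2\le\mathbb E(\pi_{n'})\,\mathbb E(I_{n'}/\pi_{n'})\le\exp(-4\ell).$$
Thus $\bar G$ reaches the last list except with probability $J\exp(-2\ell)\le1/n$.

***Part III.*** The last list has at most $n(d+2)^2\le\exp(2\ell)$ members and is independent of $X'$. For a pair $(F,F')$ in Step 2, the set $E=[F'\setminus F,F'\cap F]$ has no visible edge, so $\|X\|_E^2\le v$.

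The conditional mean of $\langle X,X'\rangle_E$ is zero if $F=\bar G$. It is at least $\lambda/2$ if $F'=\bar G$, because $E$ is then a cut. For large $C$, $\sqrt{8v\ell}<\lambda/4$. By (3) with $z=4\ell$ and a union bound, $\bar G$ is struck out with probability at most $2\exp(-2\ell)\le1/n$.

Every other candidate is compared with $\bar G$ in at least one order. If $\bar G$ survives, it is therefore the only survivor. The failure probabilities sum to at most $4/n$. ∎

## B Discussions

The thresholds are sharp in their polynomial order, but we have not determined the logarithmic factors. The lower bounds assume $NT\ge d_0^2$. They use Gaussian states, as in the autoregressive experiments of Ma et al. (2023), whereas the theory of that paper assumes a compact state space. The upper bounds assume that $\Sigma_a$, $\sigma$ and the bound $d_0$ are known.

Algorithm 1 runs in polynomial time, but Algorithm 2 enumerates exponentially many candidates. Whether the recovery threshold $n\Lambda\approx d_0$ can be attained in polynomial time remains open.
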